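# The Dimension Frontier for Inference in Nonlinear GMM Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many parameters $d$ and moments $m$ a nonlinear GMM model can have before inference on a single coefficient deteriorates. With $n$ observations, the answer is governed by the effective sample size $n_*=n^2/(n+m)$. For analytic moment functions, we construct a polynomial-time estimator that converges at rate $n_*^{-1/2}$ whenever $d$ is at most a small constant times $n_*$. Under a nondegeneracy condition, it is asymptotically normal and yields asymptotically exact confidence intervals. The moments may far outnumber the observations, or both dimensions may be proportional to $n$. Neither sparsity nor a Gaussian design is assumed. When $m\ge2d$, no estimator has a uniformly better rate, and none attains this rate if $d/n_*\to\infty$. With $s$ derivatives in place of analyticity, the minimax rate is $n_*^{-1/2}+(d/n_*)^{s/2}$. The estimator runs the two-batch recursion of SLIM in an algebra where every product that uses a mini-batch twice is zero.

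**Keywords**: generalized method of moments, many weak moments, many parameters, U-statistics, minimax rate

## 1 Introduction

Stochastic approximation has made the generalized method of moments (GMM) of Hansen (1982) computable in very large models. The SLIM algorithm of Chen, Kim, Lee, Seo, Song, and Zhong (2026) estimates $\theta_o\in\mathbb R^d$ from $m\ge d$ restrictions $\mathbb E[g(z_i,\theta_o)]=0$ through the recursion

$$\theta_t^*=\theta_{t-1}^*-\gamma_t\,\tilde G_t(\theta_{t-1}^*)'\tilde g_t(\theta_{t-1}^*).\tag{1}$$

Here $\tilde g_t$ and $\tilde G_t$ average the moment function and its Jacobian over independent mini-batches of sizes $B_g$ and $B_G$. Their leading example has 576 moments and 380 parameters. Their theory, like that of Nguyen (2026), keeps both dimensions fixed, and they leave a growing number of parameters open.

Their variance formula suggests where the limit lies. The moment batch contributes noise of squared norm about $d/B_g$ to the direction in (1), and the Jacobian batch contributes about $dm/(B_gB_G)$. Even with batches of size $n$, the total is of order

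$$\frac dn+\frac{dm}{n^2}=\frac d{n_*},\qquad n_*:=\frac{n^2}{n+m}.$$

We show that this ratio marks a statistical frontier for all procedures. There are three main results.

1. For analytic moments and $d\le c\,n_*$, any coefficient can be estimated at rate $n_*^{-1/2}$, with a centered normal limit and feasible confidence intervals (Theorem 1 and Corollary 1). The region includes $d\asymp m\asymp n$ and, for example, $m=n^{3/2}$ with $d\asymp\sqrt n$. Misspecification and many weak moments are allowed.
2. For moments with $s$ derivatives, the rate is $n_*^{-1/2}+(d/n_*)^{s/2}$, and the intervals are valid when $d=o(n_*^{1-1/s})$ (Theorem 2).
3. When $m\ge2d$, both rates are minimax optimal and the order of both dimension restrictions is sharp (Theorem 3).

Earlier work mostly lets one dimension be large at a time. Bekker (1994), Chao and Swanson (2005), Han and Phillips (2006), and Newey and Windmeijer (2009) study many moments with fixed $d$. The second-order variance term and the condition $n_*\to\infty$ come from this literature, and Mikusheva and Sun (2022) show that such a condition is necessary in linear models. Kolesár (2018) adds many exogenous controls, using linearity. Chang, Chen, and Chen (2015) let both dimensions grow in nonlinear models, at rates well below $n$.

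With many parameters, the obstacle is the bias caused by nonlinearity. Plug-in estimators generally need $d^2=o(n)$ (Portnoy, 1988). For general Z-estimators, Lin et al. (2024) reach about $d=n^{2/3}$ with the jackknife. Bonhomme et al. (2026) construct moment functions that are orthogonal to a given order. The closest general result is that of Chang and Kuchibhotla (2026), who use U-statistics of order $\log n$ for smooth functionals of a mean. In their smoothest class the effective dimension must be $o(n/\log^2n)$, and their applications are to linear regression and precision matrices. Proportional asymptotics such as Sur and Candès (2019) rely on a specific model and a Gaussian design. To our knowledge, the published results do not cover nonlinear overidentified models with $d\asymp m\asymp n$, or identify the trade-off between $d$ and $m$ when $m\gg n$.

Our construction combines several known ideas. Unbiased estimation of polynomial approximations goes back at least to Nemirovski (2000), Robins et al. (2008), and Kong and Valiant (2018). We compute U-statistics of logarithmic order by an algebraic form of color-coding (Alon, Yuster, and Zwick, 1995), which Hopkins and Steurer (2017) used for estimation.

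The main new step is a variance bound that is uniform over all orders. By the isometry of Bargmann (1961), we may compute each variance after replacing the sampling error by a *complex* Gaussian field $Z$. The squared norm of $Z$ is of order $m/n$, which may diverge. However, it enters the criterion through the bilinear square $Z'Z$, which has mean zero and is uniformly of order $\sqrt{dm}/n$.

The remainder of the paper proceeds as follows. Section 2 describes the algorithm, Section 3 its asymptotic theory, and Section 4 inference. Section 5 gives the lower bounds, and Section 6 concludes. Appendix A proves the main results, using lemmas stated in Appendix B and proved in Appendix C.

## 2 Mini-Batch Learning with Many Moments and Parameters

### 2.1 Setting

Let $G(z,\theta)=\partial g(z,\theta)/\partial\theta'$. Write $g(\theta)$ and $G(\theta)$ for the population means, and define

$$\xi(z,\theta)=g(z,\theta)-g(\theta),\qquad \Delta(z,\theta)=G(z,\theta)-G(\theta),\qquad Q(\theta)=\tfrac12g(\theta)'g(\theta).$$

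A given weighting matrix is absorbed into $g$. The target is $\tau_o=\ell'\theta_o$ for a known unit vector $\ell$. A smooth nonlinear target $f(\theta_o)$ is handled by adding a parameter $\tau$ and the moment $\tau-f(\theta)$.

A prime denotes transposition without conjugation. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_p$ for the $L^p$ norm, and $(K)_j=K(K-1)\cdots(K-j+1)$.

The model may change with $n$. The moments are scaled so that $Q$ has curvature of order one, and $\nu\ge1$ bounds the noise in one observation on this scale. Strong identification corresponds to $\nu=1$. Many weak moments correspond to $\nu\to\infty$, with concentration parameter $n/\nu^2$. Put

$$\varepsilon=\nu/\sqrt n,\qquad \sigma^2=\varepsilon^2+m\varepsilon^4 .$$

Thus $\sigma^2=1/n_*$ when $\nu=1$. The tuning below uses $\nu$ and a fixed regularity bound $L\ge1$ from Section 3.

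### 2.2 Algorithm

The first $n_0\le n/2$ observations produce a pilot estimate, which need not be consistent. Let $\sigma_0$ be $\sigma$ with $n_0$ in place of $n$.

**Algorithm 1 (Pilot).**

1. Set $\gamma_0=1/(2L^3)$ and $\varrho=\{1-\gamma_0/(2L)\}^{1/4}$. Let $T_0$ be the least integer with $\varrho^{4T_0}\le d\sigma_0^2$.
2. From a starting value $\theta_0^*$, run (1) for $T_0$ steps with learning rate $\gamma_0$. Step $t$ uses two fresh batches, each of size $B_t=\lfloor(1-\varrho)\varrho^{T_0-t}n_0/2\rfloor$.
3. Return $\tilde\theta=\theta^*_{T_0}$.

Independent batches make one step of (1) unbiased for a population gradient step. Several steps are not unbiased, because a nonlinear function of the iterate multiplies earlier batches by themselves. The refinement deletes all such products.

Let $\mathcal A$ be the commutative real algebra generated by symbols $\zeta,\iota_1,\dots,\iota_K$ subject to

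$$\zeta^{T+1}=0,\qquad \iota_1^2=\dots=\iota_K^2=0 .$$

The symbol $\iota_k$ labels batch $k$, and $\zeta$ counts steps. If $x\in\mathcal A^d$ is a multiple of $\zeta$, a smooth function is evaluated at $\tilde\theta+x$ by its Taylor series at $\tilde\theta$, which terminates.

Fix an integer $R\ge1$, and set

$$\gamma=L^{-4},\quad \mu=L^{-5}/4,\quad T=\Big\lceil\frac{\log(1/\sigma^2)}{\log(1+\mu)}\Big\rceil,\quad K=2T,\quad b=\Big\lfloor\frac{n-n_0}{RK}\Big\rfloor .$$

Divide the remaining observations into $R$ groups, each with $K$ batches of size $b$. A group has $N=Kb$ observations.

**Algorithm 2 (Refinement on one group).**

1. With $\tilde g_k$ and $\tilde G_k$ the averages over batch $k$, put $\hat g=\sum_k\iota_k\tilde g_k$ and $\hat G=\sum_k\iota_k\tilde G_k$.
2. Set $x_0=0$. For $t=1,\dots,T$, compute in $\mathcal A^d$
$$x_t=\zeta\big\{x_{t-1}-\gamma\,\hat G(\tilde\theta+x_{t-1})'\hat g(\tilde\theta+x_{t-1})\big\}.$$
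3. In $\ell'(\tilde\theta+x_T)$, replace each monomial $\zeta^j\prod_{k\in S}\iota_k$ by $1/(K)_{|S|}$. Return the resulting number $\hat\tau$.

With a single step, this averages the SLIM update over all ordered pairs of distinct batches. We denote the $R$ group estimates by $\hat\tau_1,\dots,\hat\tau_R$ and their mean by $\bar\tau$.

**Remark 1 (Computation).** Suppose that $g(z,\theta)$ is computed by a program built from arithmetic operations and elementary functions. Algorithm 2 runs that program and its derivative over $\mathcal A$. A multiplication in $\mathcal A$ takes $O(T^23^K)$ real operations, and an elementary function takes $O(T)$ such multiplications. Since $K=O(\log n)$, the total cost is polynomial in $n$ and the length of the program. The exponent depends on $L$ and can be large.

## 3 Asymptotic Theory

Let $r=1/L$. Constants $c,c_1,C>0$ depend only on $L$, $R$ and, where relevant, $s$. The results hold along every sequence of models that satisfies the assumptions, and hence uniformly over such models.

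**Assumption 1 (Sampling and Local Identification).** The observations are i.i.d., $d\le m$, $\nabla Q(\theta_o)=0$, and $\mathcal H:=\nabla^2Q(\theta_o)\ge L^{-1}I_d$.

**Assumption 2 (Smoothness).** One of the following holds.

- **(A)** Each $g(z,\cdot)$ extends holomorphically to $\{\theta\in\mathbb C^d:\|\theta-\theta_o\|<2r\}$. On this ball, $\|g(\theta)\|\le L$ and $\|u'\xi(z,\theta)\|_4\le L\nu$ for all unit $u\in\mathbb C^m$.
- **(B)** We have $g(\theta_o)=0$. For a fixed integer $s\ge2$, each $g(z,\cdot)$ is $C^s$ on the real ball $\|\theta-\theta_o\|<2r$. On this ball, for $0\le j\le s$ and unit vectors $u,w_1,\dots,w_j$, the variable $u'\nabla^jg(z,\theta)[w_1,\dots,w_j]$ has mean at most $L$ in absolute value and centered $L^4$ norm at most $L\nu$.

**Assumption 3 (Global Behavior).** At all real points within distance $r$ of the set $\{Q\le Q(\theta_0^*)+1\}$:

- $g(z,\cdot)$ is $C^1$ and $Q$ is $C^2$;
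- $\|g\|$, $\|G\|$ and $\|\nabla^2Q\|$ are at most $L$;
- $\|u'\xi\|_4$ and $\|u'\Delta w\|_4$ are at most $L\nu$ for unit $u,w$;
- $L^{-1}\|\theta-\theta_o\|^2\le Q(\theta)-Q(\theta_o)\le L\|\nabla Q(\theta)\|^2$.

Assumption 1 allows $\theta_o$ to be a pseudo-true value. Assumption 2 restricts one linear combination of moments at one parameter value at a time. It imposes no envelope or uniform convergence condition.

For example, let $g(z,\theta)=q\,\rho(z,X\theta)$, with instruments $q\in\mathbb R^m$ and a fixed number of indices $X\theta$. Suppose that $\|u'q\|_{12}\le C$ and that $\|Xw\|$ is uniformly sub-Gaussian for unit $u,w$. Suppose also that $\rho(z,\cdot)$ is entire, with

$$|\rho(z,X\theta_o+y)|\le M(z)e^{C\|y\|^2},\qquad \|M\|_{12}\le C.$$

Hölder's inequality then gives (A) with $\nu=1$. This covers linear, polynomial, exponential and probit residuals. A correctly specified logit residual satisfies (B) for every $s$.

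Assumption 3 is a dimension-free counterpart of the two-region condition of Chen et al. (2026). It does not require convexity and is used only for the pilot.

**Proposition 1 (Pilot).** *Let Assumptions 1 and 3 hold. There is $c>0$ such that, if $\sigma_0\to0$ and $d\sigma_0^2\le c$, then Algorithm 1 satisfies*

$$\|\tilde\theta-\theta_o\|^2\le Cd\sigma_0^2+O_p(\sigma_0^2).$$

To state the main result, let $v=\mathcal H^{-1}\ell$. With all functions evaluated at $\theta_o$ and subscripts denoting observations, define

$$V_1=\mathbb E\big[(v'G'\xi_1+v'\Delta_1'g)^2\big],\qquad V_2=\mathbb E\big[(v'\Delta_1'\xi_2+v'\Delta_2'\xi_1)^2\big].$$

The first is the usual GMM variance, in the misspecification-robust form of Hall and Inoue (2003). For distributional results, we require that $\sigma$ be the true order of the error:

$$V_1/n+V_2/n^2\ge\sigma^2/L.\tag{2}$$

Suppose that the model is correctly specified, $\Omega:=\mathbb E[\xi\xi']\ge c\nu^2I_m$, and $L$ is large enough. Then (2) holds if $m\varepsilon^2=O(1)$. In the example above, $\mathbb E[\Delta v\,\xi']$ is symmetric, so $V_2\ge2\mathbb E[v'\Delta'\Omega\Delta v]$. This expectation is the Jacobian-batch noise of Chen et al. (2026), and (2) holds for every $m$ if it is of order $m\nu^4$.

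**Theorem 1 (Analytic Moments).** *Let Assumptions 1 and 2(A) hold, and let $\tilde\theta$ be any function of the pilot sample. There are $c,c_1>0$ such that the following hold if $\sigma\to0$, $d\sigma^2\le c$, and the event $E_n=\{\|\tilde\theta-\theta_o\|\le c_1\}$ has probability tending to one.*

*(i) For large $n$, on $E_n$ and conditionally on the pilot sample, $\hat\tau$ has absolute bias at most $C\sigma^2$ and variance at most $C\sigma^2$.*

*(ii) Under (2), there is a nonrandom $s_n\asymp\sigma$ such that*

$$s_n^{-1}(\hat\tau_1-\tau_o,\dots,\hat\tau_R-\tau_o)'\overset d\to\mathcal N(0,I_R).$$

*(iii) If $d\sigma^2\to0$, then*

$$\hat\tau-\tau_o=-\frac1{K(K-1)}\sum_{k\ne l}v'\tilde G_k(\theta_o)'\tilde g_l(\theta_o)+o_p(\sigma),\tag{3}$$

*and in (ii) one may take $s_n^2=V_1/N+V_2/(2N^2)$.*

Under Assumption 3, and after reducing $c$, Algorithm 1 with $n_0=\lfloor n/2\rfloor$ supplies the required pilot. Part (iii) says that strictly inside the frontier, estimating $d$ parameters leaves the fixed-dimension many-moment variance formula unchanged. On the frontier, where $d\sigma^2$ is a positive constant, U-statistics of every order can contribute to $s_n$. The limit is still normal and correctly centered.

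**Theorem 2 (Finitely Smooth Moments).** *Let Assumptions 1, 2(B) and 3 hold, with $\sigma\to0$ and $d\sigma^2\le c$ for a small enough $c$. Use Algorithm 1 with $n_0=\lfloor n/2\rfloor$. Apply Algorithm 2 to the Taylor polynomial of $g(z,\cdot)$ of degree $s-1$ at $\tilde\theta$, tuned with a sufficiently large constant in place of $L$. Then*

$$\hat\tau-\tau_o=O_p\big(\sigma+(d\sigma^2)^{s/2}\big).$$

*If $(d\sigma^2)^{s/2}=o(\sigma)$, conclusions (ii) and (iii) of Theorem 1 hold.*

## 4 Inference

On the frontier, $s_n$ has no simple plug-in formula. It can be eliminated by the group $t$-statistic of Ibragimov and Müller (2010). Let $R\ge2$ and $\hat S^2=(R-1)^{-1}\sum_{i=1}^R(\hat\tau_i-\bar\tau)^2$.

**Corollary 1 (Confidence Intervals).** *Whenever conclusion (ii) of Theorem 1 holds, the interval*

$$\big[\bar\tau\pm t_{R-1,1-\alpha/2}\,\hat S/\sqrt R\big]$$

*covers $\tau_o$ with probability tending to $1-\alpha$ and has length $O_p(\sigma)$.*

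The interval requires no estimate of a Jacobian or covariance matrix. When the model is small relative to the sample, the point estimate also loses nothing from sample splitting.

**Corollary 2 (Classical Limit).** *Let Assumptions 1, 2(A) and 3 hold with $\nu=1$, $g(\theta_o)=0$ and $m=o(n)$. With $n_0=\lceil\sqrt{mn}\rceil$ and $G=G(\theta_o)$,*

$$\sqrt n(\bar\tau-\tau_o)=-\frac1{\sqrt n}\sum_{i=1}^n\ell'(G'G)^{-1}G'g(z_i,\theta_o)+o_p(1).$$

The classical GMM influence function is thus attained for all $d\le m=o(n)$, with no logarithmic loss. If the absorbed weight is efficient, the variance is Hansen's bound.

## 5 Optimality

Call a distribution *admissible* for a moment function if Assumptions 1–3 hold, with $\theta_0^*=0$, and $g(\theta_o)=0$. The next result applies to all estimators, whatever their computational cost.

**Theorem 3 (Lower Bounds).** *Let $8\le d\le m/2$, and let $\tau_o$ be the first coordinate of $\theta_o$. Put*

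$$\delta_A=\min\{1,\ \sigma+\sqrt d\,\sigma^2\},\qquad \delta_B=\min\{1,\ \sigma+(d\sigma^2)^{s/2}\}.$$

*Let $\delta=\delta_A$ under Assumption 2(A) and $\delta=\delta_B$ under Assumption 2(B). There are $L$ and $c>0$, depending at most on $s$, and a moment function such that every estimator $\check\tau$ satisfies*

$$\sup_{\mathbb P\ \mathrm{admissible}}\mathbb P(|\check\tau-\tau_o|\ge c\delta)\ge1/4 .$$

The rates in Theorems 1 and 2 are therefore minimax optimal. If $\sigma\to0$ and $d\sigma^2\to\infty$, then $\delta_A/\sigma\to\infty$, so the order of the dimension restriction in Theorem 1 cannot be relaxed. The proof shows that this is already true for a linear instrumental variables model with one additional quadratic moment.

## 6 Conclusion

For analytic nonlinear GMM models, one coefficient can be learned at the fixed-dimension rate up to $d(n+m)\asymp n^2$, and in general no further. Evaluated at full-sample batch sizes, the Jacobian-batch noise of SLIM has the order of the information limit.

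Several questions remain. We have not determined the best constant on the frontier, or the smallest attainable variance when $m$ is not $o(n)$. The lower bounds assume $m\ge2d$. Finally, the refinement is not a practical substitute for SLIM in ill-conditioned problems, and a near-linear-time procedure with the same guarantees would be valuable.

## Appendix A. Proofs of Main Results

The proof of Theorem 1 uses the notation and lemmas of Appendix B.

### A.1 Proof of Proposition 1

Let $y_1,\dots,y_B\in\mathbb R^k$ be i.i.d. and centered, with $\|u'y_i\|_4\le1$ for unit $u$. Separating diagonal from off-diagonal terms shows that $\|\sum_iy_i\|^2$ has mean at most $Bk$ and variance at most $Bk^2+2B^2k$. Chebyshev's inequality gives

$$\mathbb P\{\|\bar y\|^2>(2k+\lambda)/B\}\le1/B+1/\lambda.\tag{4}$$

The error in the direction at step $t$ is $e_t=G'(\tilde g_t-g)+(\tilde G_t-G)'\tilde g_t$. Fix $\lambda\ge1$ and put $\lambda_t=\lambda\varrho^{-(T_0-t)}$. Suppose that $\theta_{t-1}^*$ lies in the sublevel set of Assumption 3.

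Conditionally on the past, apply (4) with $\lambda_t$ to $G'(\tilde g_t-g)$ and to $\tilde g_t-g$. Then apply it to $(\tilde G_t-G)'\tilde g_t$, given $\tilde g_t$. Since $\nu^2\lambda_t/B_t\le C\lambda\sigma_0\to0$, we obtain for large $n$

$$\|e_t\|^2\le C\,\frac{\nu^2(d+\lambda_t)}{B_t}\Big(1+\frac{\nu^2m}{B_t}\Big)\le C(d+\lambda)\sigma_0^2\varrho^{-3(T_0-t)}=:\omega_t.$$

The failure probabilities sum over $t$ to at most $C/\lambda+C/(n_0\varrho^{T_0})=C/\lambda+o(1)$. Moreover,

$$\omega_t\le C(d\sigma_0^2)^{1/4}+C\lambda\sigma_0^{1/2}\le1-\varrho$$

for small $c$ and large $n$.

When $\|e_t\|\le1$, the step has length at most $r$. With $D_t=Q(\theta_t^*)-Q(\theta_o)$, Taylor's theorem gives

$$D_t\le D_{t-1}-\tfrac{\gamma_0}2\|\nabla Q(\theta_{t-1}^*)\|^2+\tfrac{\gamma_0}2\|e_t\|^2\le\varrho^4D_{t-1}+\omega_t .$$

By induction, $D_t\le\varrho^{4t}D_0+\omega_t/(1-\varrho)\le D_0+1$, so the iterates stay in the sublevel set. At $t=T_0$, this gives $\|\tilde\theta-\theta_o\|^2\le LD_{T_0}\le C(d+\lambda)\sigma_0^2$. Since $\lambda$ is arbitrary, the claim follows. ∎

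### A.2 Proof of Theorem 1

Condition on a pilot sample in $E_n$.

*Part (i).* By Lemma 2, $\hat\tau=\Phi_T(0)+\sum_jU_j(\Phi_T)$, where the $U_j$ are centered and uncorrelated. Lemma 1 bounds the bias. Lemma 3, applied to $(\Phi_T-\tau_o)/C$, bounds the variance.

*Part (ii).* The map $\Psi\mapsto U_j(\Psi)$ is linear. Applying Lemma 3 to $(\Phi_T-\Phi)/(C\sigma^2)$ gives

$$\hat\tau-\tau_o=\sum_{j=1}^KU_j(\Phi)+O_p(\sigma^2).\tag{5}$$

The sum does not involve the pilot, so it is i.i.d. across groups. Let $s_n^2\le C\sigma^2$ be its variance.

Since $D\Phi(0)[q]=-v'\nabla q(\theta_o)$, we have $\|h_1\|_2^2=V_1$. The one-block term of $h_2$ in (8) has squared norm $V_2$. By Lemma 4(i), the other term has squared norm at most $Cn^2d\sigma^4$. Hence (2) and (9) imply

$$s_n^2\ge\frac{V_1}n+\frac{\|h_2\|_2^2}{2n^2}\ge\frac{\sigma^2}{4L}-Cd\sigma^4\ge\frac{\sigma^2}{8L}$$

for small $c$.

Any subsequence has a further subsequence along which $\mathbb E[U_j(\Phi)^2]/\sigma^2$ converges for every $j$. Along it, Lemma 5 gives a normal limit for the first $J$ terms of (5), for each fixed $J$. By Lemma 3, the remaining terms have variance at most $C2^{-J}\sigma^2$. Letting $J\to\infty$ proves (ii).

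*Part (iii).* Fix $j$. By Lemma 4(i) and (9), the partitions in (8) with at least two blocks contribute at most $C_j\sigma\sqrt{d\sigma^2}=o(\sigma)$ to $U_j(\Phi)$ in $L^2$. Lemma 3 controls large $j$. Only the one-block terms with $j=1,2$ remain. With $\bar\xi_k=\tilde g_k-g$, their sum is

$$D\Phi(0)\Big[\frac1K\sum_kg'\bar\xi_k+\frac1{(K)_2}\sum_{k<l}\bar\xi_k'\bar\xi_l\Big]=D\Phi(0)\Big[\frac1{2(K)_2}\sum_{k\ne l}\tilde g_k'\tilde g_l-Q\Big].$$

This is the leading term of (3), because $\nabla Q(\theta_o)=0$. The variance formula follows from (9) and $K\to\infty$. ∎

### A.3 Proof of Theorem 2

Condition on the pilot sample and put $\delta=\|\tilde\theta-\theta_o\|$. By Proposition 1, $\delta=O_p(\sqrt d\sigma)$. For small $c$, $\delta$ is also below any prescribed constant with probability tending to one.

Let $g^\circ(z,\cdot)$ be the Taylor polynomial, and mark the associated objects with $\circ$. Its coefficients obey the bounds in Assumption 2(B). Splitting complex vectors into real and imaginary parts shows that $g^\circ$ obeys the bounds in Assumption 2(A) on any fixed ball around $\theta_o$, with a larger constant.

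Taylor's theorem gives $\|g^\circ(\theta_o)\|\le C\delta^s$ and $\|G^\circ(\theta_o)-G(\theta_o)\|\le C\delta$. For small $\delta$, it follows that $\|\nabla Q^\circ(\theta_o)\|\le C\delta^s$, and that $\nabla^2Q^\circ\ge I_d/(2L)$ on a real ball of fixed radius. Thus $Q^\circ$ has a stationary point $\theta^\circ$ with $\|\theta^\circ-\theta_o\|\le C\delta^s$. Theorem 1 does not require correct specification, so it applies to $g^\circ$ with target $\ell'\theta^\circ$. Part (i) gives the rate.

If $(d\sigma^2)^{s/2}=o(\sigma)$, then $d\sigma^2\to0$ and $\ell'\theta^\circ-\tau_o=o_p(\sigma)$. Passing from $(g,\theta_o)$ to $(g^\circ,\theta^\circ)$ changes $v$, $g$ and $G$ by $O(\delta)$. For unit $u,w$, it changes $u'\xi$ and $u'\Delta w$ by $O(\delta\nu)$ in $L^2$.

The leading terms of (3) in the two models therefore differ by a centered second-order U-statistic with conditional variance at most $C\delta^2(\varepsilon^2+m\varepsilon^4)=o_p(\sigma^2)$. For the same reason, the left side of (2) changes by $o_p(\sigma^2)$. Parts (ii) and (iii) thus hold for $g^\circ$ and transfer to $g$. ∎

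### A.4 Proofs of Corollaries 1 and 2

Corollary 1 follows from the continuous mapping theorem.

For Corollary 2, $d\sigma_0^2\le\sqrt{m/n}+m/n\to0$, so Proposition 1 and (3) apply. The degenerate second-order part of (3) has variance $O(m/n^2)=o(1/n)$. Its linear part, averaged over groups, is the mean of $-v'G'g(z_i,\theta_o)$ over $RN=n-o(n)$ observations. Finally, $\mathcal H=G'G$. ∎

### A.5 Proof of Theorem 3

*The model.* Let $k=2\lfloor d/8\rfloor$ and $\bar m=m-d+k$. Then $k\ge d/8$ and $\bar m\ge m/2\ge4k$. Write $\theta=(\tau,\beta,\alpha)\in\mathbb R\times\mathbb R^k\times\mathbb R^{d-k-1}$. For a smooth function $f$ chosen below, set

$$g(z,\theta)=\big(\tau-f(\beta)-e_1,\ \ X\beta-y,\ \ \alpha-e_2\big).$$

The entries of $z=(y,X,e_1,e_2)$ are independent normals with variance $\nu^2$. Their means are $(\Pi\beta_o,\Pi,0,0)$, where $\Pi\in\mathbb R^{\bar m\times k}$ and $\|\beta_o\|\le1$. Thus $\tau_o=f(\beta_o)$.

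Suppose that the singular values of $\Pi$ lie in $[1/C,C]$. Then $Q$ is a well-conditioned quadratic form in $(\tau-f(\beta),\beta-\beta_o,\alpha)$. For each $f$ used below, this change of variables and its inverse have dimension-free derivative bounds of the required orders on bounded sets. The distribution is therefore admissible for a fixed $L$.

*The prior.* We use a Gaussian prior on the reduced form, in the spirit of Chamberlain and Imbens (2004). Given $\beta_o=\beta$, let $w=(1,-\beta')'/\sqrt{1+\|\beta\|^2}$. Draw the rows of the mean of $(y,X)$ independently from $\mathcal N(0,(I-ww')/\bar m)$. Each row is orthogonal to $w$, so this mean has the form $(\Pi\beta,\Pi)$.

The rows of $\sqrt{\bar m}\,\Pi$ have covariance between $I/2$ and $I$. A standard Gaussian $\bar m\times k$ matrix has all singular values within $\sqrt k+x$ of $\sqrt{\bar m}$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). For the finitely many small values of $\bar m$, it has full rank almost surely. Hence, for a large enough absolute $C$, the draw is admissible with probability at least $0.99$.

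The sample mean of $(y,X)$ is sufficient. After integrating out $\Pi$ and rescaling, its $\bar m$ rows are i.i.d. $\mathcal N(0,I-\rho ww')$, with $\rho=1/(1+\bar m\varepsilon^2)$. Call this law $P_\beta$. Direct calculation gives

$$\frac{\bar m\rho^2}{1-\rho}=\frac1{\varepsilon^2+\bar m\varepsilon^4}\le\frac2{\sigma^2},\qquad \mathrm{KL}(P_\beta\,\|\,P_0)=\frac{\bar m\rho^2}{2(1-\rho)}\,\frac{\|\beta\|^2}{1+\|\beta\|^2}\le\frac{\|\beta\|^2}{\sigma^2}.\tag{6}$$

In each step below, we give two priors on $\beta$. Under each prior $f(\beta)$ is constant, and the two mixture laws are within total variation $1/4$. Any estimator then errs by at least half the gap between the two values with average probability at least $3/8$. It does so with probability at least $3/8-0.01>1/4$ under some admissible distribution.

*Step 1: the rate $\sigma$.* Take $f(\beta)=\beta_1$, and compare $\beta=0$ with $\beta=(c\min\{1,\sigma\},0,\dots,0)'$. By (6) and Pinsker's inequality, the laws are within $1/4$ for small $c$. This $f$ is allowed under both (A) and (B).

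*Step 2: the rate $\sqrt d\sigma^2$ under (A).* We may assume $d\sigma^2\ge1$, since otherwise Step 1 suffices. Then $m\sigma^2\ge2$, so $m\varepsilon^2\ge1$ and $\rho\le2/3$. Take

$$f(\beta)=\sum_{j\le k/2}\beta_j^2,\qquad t=c\min\{1,\sqrt k\sigma^2\},\qquad \beta=-\sqrt{t/(1-t)}\;u .$$

Here $u$ has independent entries $\pm\sqrt{2/k}$ on one half of the coordinates and zeros on the other. The two priors use the first and the second half, so $f(\beta)$ equals $t/(1-t)$ and $0$, respectively.

We compare both mixtures with the law whose rows have covariance $\Sigma=I-\rho(1-t)e_0e_0'$. Here $e_0$ is the first basis vector of $\mathbb R^{k+1}$, and we identify $u$ with $(0,u')'$. Since $w=\sqrt{1-t}\,e_0+\sqrt t\,u$,

$$\Sigma^{-1/2}(I-\rho ww')\Sigma^{-1/2}=I-A_u,\qquad A_u=a(e_0u'+ue_0')+\rho t\,uu',$$

where $a^2=\rho^2t(1-t)/\{1-\rho(1-t)\}\le3\rho^2t$.

Let $\tilde u$ be an independent copy of $u$, and let $x=u'\tilde u$. Gaussian integration shows that the $\chi^2$ divergence of either mixture from the reference law satisfies

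$$1+\chi^2=\mathbb E\det(I-A_uA_{\tilde u})^{-\bar m/2}=\mathbb E\{(1-a^2x-\rho tx)(1-a^2x+\rho tx)\}^{-\bar m/2}.$$

Use $-\log(1-y)\le y+y^2$ for $|y|\le1/2$, then (6) and $|x|\le1$. This yields

$$1+\chi^2\le\mathbb E\exp(\bar ma^2x+10\bar m\rho^2t^2x^2)\le\mathbb E\exp(26c\sqrt k\,|x|).$$

The variable $x$ is a mean of $k/2$ independent signs. By Hoeffding's inequality, the right side tends to one as $c\to0$, uniformly in $k$. For small $c$, both mixtures are therefore within total variation $1/8$ of the reference law.

*Step 3: the rate $(d\sigma^2)^{s/2}$ under (B).* We adapt the bump construction of Nemirovski (2000) and Koltchinskii and Zhilova (2021). Let $t=c\min\{1,\sqrt k\sigma\}$. By a volume argument, the ball of radius $t$ contains points $\beta_\omega$, $\omega\in\{\pm1\}^k$, at mutual distances at least $t/2$.

Let $\varphi$ be a fixed smooth function with $\varphi(0)=1$ that vanishes on $[1/25,\infty)$. Put

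$$f_j(\beta)=t^s\sum_\omega\omega_j\,\varphi(\|\beta-\beta_\omega\|^2/t^2).$$

The supports are disjoint, so the directional derivatives of $f_j$ up to order $s$ are bounded by a constant depending only on $s$.

Let $\omega$ be uniform. Its coordinates are independent, so by (6) the mutual informations satisfy

$$\sum_jI(\omega_j;\text{data})\le I(\omega;\text{data})\le t^2/\sigma^2\le c^2k.$$

Some $j$ therefore has $I(\omega_j;\text{data})\le c^2$. By Pinsker's inequality, the laws given $\omega_j=\pm1$ are within total variation $\sqrt2c$. With $f=f_j$, their targets are $\pm t^s$.

Steps 1 and 2 give $\delta_A$, and Steps 1 and 3 give $\delta_B$. ∎

## Appendix B. Technical Setup and Supporting Lemmas

### B.1 Setup

Throughout, the conditions of Theorem 1 hold, the pilot is fixed in $E_n$, and $n$ is large. Constants $C_j$ may also depend on $j$.

Let $\mathcal B$ be the Banach space of functions holomorphic on $\{\|\theta-\theta_o\|<r\}\subset\mathbb C^d$ and continuous on the closure. Its norm is the supremum $|\cdot|_\infty$, and we use the same notation for vector-valued functions.

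If $Y$ is a random holomorphic function on the ball of radius $2r$, then $\|Y\|^p$ is subharmonic. Hence $|Y|_\infty^p$ is at most $4^d$ times the average of $\|Y\|^p$ over that ball, and

$$\big\||Y|_\infty\big\|_p\le4^{d/p}\sup_\theta\|Y(\theta)\|_p.\tag{7}$$

In particular, $\xi_i=\xi(z_i,\cdot)$ has a finite fourth moment in $\mathcal B^m$. Expectations therefore commute with bounded multilinear forms in the $\xi_i$.

For $\Psi$ holomorphic near $0\in\mathcal B$, define

$$F_\Psi(f)=\Psi(g'f+\tfrac12f'f),\qquad h_j(z_1,\dots,z_j)=D^jF_\Psi(0)[\xi_1,\dots,\xi_j].$$

The argument of $\Psi$ is the change in $Q$ when $g$ becomes $g+f$. The kernel $h_j$ is symmetric and has mean zero in each argument. By the chain rule,

$$D^jF_\Psi(0)[f_1,\dots,f_j]=\sum_\pi D^{|\pi|}\Psi(0)[q_B:B\in\pi],\qquad q_{\{i\}}=g'f_i,\quad q_{\{i,l\}}=f_i'f_l .\tag{8}$$

The sum is over partitions of $\{1,\dots,j\}$ into singletons and pairs. Write $h_\pi$ for the term of $h_j$ indexed by $\pi$.

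Let $\mathcal I_j$ be the collection of sets of $j$ observations drawn from $j$ different batches of the group. Since $|\mathcal I_j|=\binom Kjb^j$,

$$U_j(\Psi):=\frac1{(K)_jb^j}\sum_{I\in\mathcal I_j}h_j(z_I)\qquad\text{satisfies}\qquad\mathbb E|U_j(\Psi)|^2=\frac{\|h_j\|_2^2}{j!\,(K)_jb^j}.\tag{9}$$

We also have $(n/C)^j\le(Kb/e)^j\le(K)_jb^j\le n^j$.

### B.2 Key Lemmas

For $q\in\mathcal B$, let $S_q(x)=x-\gamma\nabla(Q+q)(\tilde\theta+x)$.

**Lemma 1 (Polynomial Approximation).** *There are constants $r_1,\kappa,c_1\in(0,1)$ such that, for $|q|_\infty<\kappa$ and $|\zeta|\le1+\mu$, the equation $x=\zeta S_q(x)$ has a unique solution $\sum_{k\ge1}\zeta^ka_k(q)$ with $\|x\|\le r_1$. The functionals*

$$\Phi(q)=\ell'\Big(\tilde\theta+\sum_{k\ge1}a_k(q)\Big),\qquad\Phi_T(q)=\ell'\Big(\tilde\theta+\sum_{k\le T}a_k(q)\Big)$$

*are holomorphic, with $\Phi(0)=\tau_o$, $|\Phi-\tau_o|\le C$ and $|\Phi_T-\Phi|\le C\sigma^2$. Near $q=0$, $\Phi$ does not depend on $\tilde\theta$.*

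**Lemma 2 (Hoeffding Expansion).** *Algorithm 2 returns $\hat\tau=\Phi_T(0)+\sum_{j=1}^KU_j(\Phi_T)$.*

**Lemma 3 (Variance at All Orders).** *Let $\Psi$ be holomorphic with $|\Psi|\le1$ on $\{|q|_\infty<\kappa\}$. If $c$ is small enough, then*

$$\mathbb E|U_j(\Psi)|^2\le C2^{-j}\sigma^2\qquad\text{for all }1\le j\le K.$$

**Lemma 4 (Kernels of Fixed Order).** *For $\Psi=\Phi$ and fixed $j$:*

*(i) $\|h_\pi\|_4\le C_jn^{j/2}\sigma(d\sigma^2)^{(|\pi|-1)/2}$ for each partition in (8).*

*(ii) $|\langle h_j,A\otimes B\rangle|\le C_jn^{j/2}\sigma^2$ for $1\le i<j$ and all $A(z_1,\dots,z_i)$ and $B(z_{i+1},\dots,z_j)$ of unit $L^2$ norm.*

**Lemma 5 (Joint Normality).** *Fix $J$. If $\mathbb E[U_j(\Phi)^2]/\sigma^2\to\lambda_j$ for each $j\le J$, then*

$$\sigma^{-1}(U_1(\Phi),\dots,U_J(\Phi))'\overset d\to\mathcal N(0,\mathrm{diag}(\lambda_1,\dots,\lambda_J)).$$

## Appendix C. Proofs of Lemmas

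### C.1 Proof of Lemma 1

On the ball of radius $2r$, $|Q|\le L^2/2$. Cauchy's estimate along lines gives $\|\mathcal H\|\le L^4$, so $\|I-\gamma\mathcal H\|\le1-4\mu$. For $c_1\le r_1\le r/4$ and $\|x\|\le r_1$, Cauchy's estimates also give

$$\|DS_q(x)\|\le1-4\mu+C(r_1+\kappa),\qquad\|S_q(0)\|\le C(c_1+\kappa).$$

Choose $r_1$, and then $c_1$ and $\kappa$, so that these bounds are at most $1-3\mu$ and $\mu r_1$. Then $\zeta S_q$ is a strict contraction of the ball $\|x\|\le r_1$ into itself.

Its fixed point is a uniform limit of iterates that are holomorphic in $(\zeta,q)$, so it is holomorphic. Thus $\|a_k(q)\|\le r_1(1+\mu)^{-k}$, and the two bounds follow from the choice of $T$.

At $\zeta=1$, the point $\tilde\theta+x$ is stationary for $Q+q$, and it equals $\theta_o$ when $q=0$. By the implicit function theorem, this branch is locally unique, so it does not depend on $\tilde\theta$. ∎

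### C.2 Proof of Lemma 2

By induction, the $t$-th iterate of $x\mapsto\zeta S_q(x)$ from $0$ agrees with the fixed point modulo $\zeta^{t+1}$. Comparing coefficients in $x=\zeta S_q(x)$ shows that $a_k$ is a sum of terms

$$\tfrac1{l!}D^lS_q(0)[a_{k_1},\dots,a_{k_l}],\qquad k_1+\dots+k_l=k-1.$$

Hence $a_k$ is a polynomial of degree at most $k$ in finitely many Taylor coefficients of $Q+q$ at $\tilde\theta$.

It follows that $P(f):=\Phi_T(f'f/2-Q)$ is a polynomial of degree at most $2T=K$ in the Taylor coefficients of $f$. Polynomial identities hold in every commutative algebra. Algorithm 2 therefore computes $P(\sum_k\iota_k\tilde g_k)$ and then replaces $\prod_{k\in S}\iota_k$ by $1/(K)_{|S|}$.

By linearity, it suffices to consider a homogeneous part $A[f,\dots,f]$ of degree $l\le K$, with $A$ symmetric. Since $\iota_k^2=0$, its output is the average of $A[\tilde g_{k_1},\dots,\tilde g_{k_l}]$ over distinct $k_1,\dots,k_l$. Substituting $\tilde g_k=g+\bar\xi_k$ turns this average into

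$$\sum_{j=0}^l\frac1{(K)_j}\sum_{|S|=j}(l)_j\,A[(\bar\xi_k)_{k\in S},g,\dots,g].$$

Here $(l)_jA[\cdot,g,\dots,g]$ is the $j$-th derivative of that part at $g$. Finally, $P(g+f)=F_{\Phi_T}(f)$, and each $\bar\xi_k$ is a mean of $b$ observations. ∎

### C.3 Proof of Lemma 3

*Step 1: a Gaussian field.* Let $(\phi_a)$ be a real orthonormal basis of the centered square-integrable functions of $\xi$. Put $e_a(\theta)=n^{-1/2}\mathbb E[\xi(z,\theta)\phi_a(z)]$. By the Cauchy–Schwarz inequality and Assumption 2(A),

$$\Big\|\sum_a\alpha_ae_a(\theta)\Big\|\le L\varepsilon\|\alpha\|\qquad\text{for }\|\theta-\theta_o\|<2r.\tag{10}$$

Let $Z=\sum_{a\le M}\omega_ae_a$, where the $\omega_a$ are independent standard complex normals, so that $\mathbb E|\omega_a|^2=1$ and $\mathbb E\omega_a^2=0$. Let $\tilde Z$ be an independent copy. All bounds below are uniform in $M$.

For fixed $\theta$, write $Z(\theta)=E\omega$. The matrix $E$ has $m$ rows, and $\|E\|\le L\varepsilon$ by (10). The symmetric matrix $E'E$ has at most $m$ nonzero singular values $s_a\le L^2\varepsilon^2$.

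By the Takagi factorization and unitary invariance, $Z'Z$ and $Z'\tilde Z$ are distributed as $\sum s_a\omega_a^2$ and $\sum s_a\omega_a\tilde\omega_a$. Both are sums of independent *centered* subexponential variables. Gaussian moment bounds and Bernstein's inequality give, for $p\ge2$,

$$\|g'Z\|_p\le C\varepsilon\sqrt p,\qquad\|Z'Z\|_p+\|Z'\tilde Z\|_p\le C\varepsilon^2(\sqrt{mp}+p),\qquad\|Z\|_p\le C\varepsilon\sqrt{m+p}.$$

Let $\eta=(d+4K)\sigma^2$. Since $K\sigma^2\to0$, we have $\eta\le2c\le1$. Apply (7) with $p=d+4K$ to the first two bounds and with $p=d+4$ to the third. Using $d\le m$, we obtain

$$\big\||g'Z|_\infty+|Z'Z|_\infty+|Z'\tilde Z|_\infty\big\|_{4K}\le C\sqrt\eta,\qquad\varepsilon\big\||Z|_\infty\big\|_4\le C\sigma.\tag{11}$$

*Step 2: the isometry.* Let $P_j(f)=D^jF_\Psi(0)[f,\dots,f]/j!$. Then $P_j(Z)$ is a homogeneous polynomial in $\omega$ with symmetric coefficients $n^{-j/2}\langle h_j,\phi_{a_1}\otimes\dots\otimes\phi_{a_j}\rangle/j!$. The monomials $\omega^\alpha$ are orthogonal, with $\mathbb E|\omega^\alpha|^2=\alpha!$. Therefore

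$$\frac{\|h_j\|_2^2}{j!\,n^j}=\lim_{M\to\infty}\mathbb E|P_j(Z)|^2=\frac1j\lim_{M\to\infty}\mathbb E\|\nabla_\omega P_j(Z)\|^2.\tag{12}$$

*Step 3: Cauchy's estimate.* For $f,e\in\mathcal B^m$, put $q_t=tg'f+t^2f'f/2$ and $W(f)=|g'f|_\infty+|f'f|_\infty^{1/2}$. For small complex $t$,

$$\sum_{j\ge1}t^{j-1}DP_j(f)[e]=DF_\Psi(tf)[e]=D\Psi(q_t)[g'e]+t\,D\Psi(q_t)[f'e].$$

On the disc $|t|\le\kappa/(4W(f))$, we have $|q_t|_\infty\le\kappa/2$, and hence $\|D\Psi(q_t)\|\le2/\kappa$. Apply Cauchy's estimate on this disc to each of the two terms. This gives

$$|DP_j(f)[e]|\le C|e|_\infty\big\{(CW(f))^{j-1}+(CW(f))^{j-2}|f|_\infty\big\},$$

where the second term is absent for $j=1$. The possibly large factor $|f|_\infty$ appears only once, whatever the order.

*Step 4: conclusion.* By (10), $\|\nabla_\omega P_j(Z)\|$ is at most the supremum of $|DP_j(Z)[e]|$ over $|e|_\infty\le L\varepsilon$. By (11), $\|W(Z)\|_{4K}\le C\eta^{1/4}$. Hölder's inequality and (12) now give

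$$\frac{\|h_j\|_2^2}{j!\,n^j}\le C\sigma^2(C\sqrt\eta)^{\max\{j-2,0\}},\qquad1\le j\le K.$$

By (9), $\mathbb E|U_j(\Psi)|^2$ is at most $C^j$ times the left side. Taking $c$ small completes the proof. ∎

### C.4 Proof of Lemma 4

*Part (i).* Let $q_1,\dots,q_l$ be independent random elements of $\mathcal B$, real on real arguments, with $\sup_\theta\|q_i(\theta)\|_4\le1$. By Cauchy's formula and Minkowski's inequality, their derivatives of order at most $l$ at $\theta_o$, in fixed unit directions, have $L^4$ norm at most $C_l$.

For nonempty $S\subseteq\{1,\dots,l\}$, let $u_S$ be the mixed derivative in $(t_i)_{i\in S}$, at zero, of the stationary point of $Q+\sum_it_iq_i$. It depends only on $(q_i)_{i\in S}$. Differentiating the first-order condition gives

$$-\mathcal Hu_S=\sum_{\pi\vdash S,\ |\pi|\ge2}\nabla^{|\pi|+1}Q[u_B:B\in\pi]+\sum_{i\in S}\ \sum_{\pi\vdash S\setminus\{i\}}\nabla^{|\pi|+1}q_i[u_B:B\in\pi].$$

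Here $\vdash$ ranges over all set partitions, including the empty partition of the empty set.

We claim that $\|w'u_S\|_4\le C_ld^{(|S|-1)/2}$ for every fixed unit vector $w$. Summing over coordinates, the claim implies $\|u_S\|_4\le C_ld^{|S|/2}$. We argue by induction on $|S|$, pairing the display with $\mathcal H^{-1}w$. Within each term, the factors are independent.

- In a term of the first sum, condition on all the $u_B$ except one. The term is a linear form in the remaining vector, with norm at most $C_l$ times the product of the other norms. The induction hypothesis bounds its $L^4$ norm by $C_ld^{(|S|-1)/2}$.
- In a term of the second sum, condition on all the $u_B$. Its $L^4$ norm is at most $C_l\prod_B\|u_B\|_4\le C_ld^{(|S|-1)/2}$.

This proves the claim, and hence $\|D^l\Phi(0)[q_1,\dots,q_l]\|_4\le C_ld^{(l-1)/2}$.

Now take $f_i=\xi_i$ in (8). The $q_B$ are independent across blocks. Pointwise, $\|g'\xi_1\|_4\le C\nu$ and $\|\xi_1'\xi_2\|_4\le C\nu^2\sqrt m$. In both cases $\|q_B(\theta)\|_4\le Cn^{|B|/2}\sigma$, and multilinearity gives (i).

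*Part (ii).* It suffices to consider finite combinations of products of the $\phi_a$. Let $Z_1,\dots,Z_j$ be independent copies of $Z$, built from $\omega^1,\dots,\omega^j$. Regard the coefficient arrays of $A$ and $B$ as multilinear forms. Then

$$n^{-j/2}\langle h_j,A\otimes B\rangle=\mathbb E\Big[D^jF_\Phi(0)[Z_1,\dots,Z_j]\ \overline{A(\omega^1,\dots,\omega^i)}\ \overline{B(\omega^{i+1},\dots,\omega^j)}\Big].$$

Write $\overline A=\sum_a\alpha_a\overline{\omega_a^1}$ and $\overline B=\sum_a\beta_a\overline{\omega_a^j}$. The vectors $\alpha$ and $\beta$ are independent, and $\mathbb E\|\alpha\|^2=\mathbb E\|\beta\|^2=1$. Integrating out $\omega^1$ and $\omega^j$ leaves

$$\mathbb E\big[\|\alpha\|\,\|\beta\|\,D^jF_\Phi(0)[e,Z_2,\dots,Z_{j-1},\tilde e]\big],$$

where $|e|_\infty,|\tilde e|_\infty\le L\varepsilon$ by (10).

Expand this by (8), and use $\|D^l\Phi(0)\|\le C_l$. Each term is bounded by a product of independent factors, one for each block. By (11), the factors have the following sizes.

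- A block containing neither $e$ nor $\tilde e$ contributes a factor with $L^2$ norm at most $C$.
- A block containing exactly one of them contributes $C\varepsilon$ or $C\varepsilon|Z_l|_\infty$, with $L^2$ norm at most $C\sigma$.
- A block containing both contributes $C\varepsilon^2\le C\sigma^2$.

Every product thus has $L^2$ norm at most $C_j\sigma^2$. The Cauchy–Schwarz inequality gives (ii). ∎

### C.5 Proof of Lemma 5

We first pass to Gaussian variables by Lindeberg's replacement method for multilinear forms, as in Mossel, O'Donnell, and Oleszkiewicz (2010).

Replace each $h_j$ by its conditional expectation given a common finite partition in each argument. This preserves symmetry, degeneracy, the bound $\|h_j\|_4\le C_jn^{j/2}\sigma$, and Lemma 4(ii). For a fine enough partition, it changes $U_j$ by $o(\sigma)$ in $L^2$.

Any fixed linear combination $Y$ of the $U_j/\sigma$ is then a multi-affine polynomial in independent, centered, finite-dimensional vectors $y_i$ with identity covariance, one for each observation. Replace the $y_i$ one at a time by standard normal vectors. Replacing one argument of a multilinear form multiplies its $L^4$ norm by at most $3^{1/4}$. Thus every hybrid kernel has $L^4$ norm at most $C_jn^{j/2}\sigma$.

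Burkholder's inequality gives $\|\sum D_l\|_4^2\le C\sum\|D_l\|_4^2$ for martingale differences. Apply it successively over each index other than $i$. The part of any hybrid version of $Y$ that involves observation $i$ then has squared $L^4$ norm at most

$$C_J\sum_{j\le J}n^{j-1}\cdot n^{-2j}\cdot n^j\le C_J/n .$$

That part is linear in the $i$-th vector, whose first two moments are unchanged by the replacement. For a test function $\varphi$ with bounded third derivative, each replacement therefore changes $\mathbb E\varphi(Y)$ by $O(n^{-3/2})$. The total change is $O(n^{-1/2})$.

After all replacements, $U_j/\sigma$ is a multiple Wiener integral of order $j$ with symmetric kernel $k_j=(j!\,\sigma)^{-1}\,w_j\otimes h_j$. Here $w_j$ is the symmetric array of weights in (9), and $\|w_j\|^2\le C_jn^{-j}$.

For $1\le i<j$, view $h_j$ as an operator from functions of $i$ arguments to functions of the other $j-i$. The contraction $h_j\otimes_ih_j$ is this operator times its adjoint. Its norm is at most the operator norm times $\|h_j\|_2$, which by Lemma 4 is at most $C_jn^j\sigma^3$. Consequently,

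$$\|k_j\otimes_ik_j\|\le\sigma^{-2}\|w_j\|^2\,\|h_j\otimes_ih_j\|\le C_j\sigma\to0 .$$

We conclude with the theorem of Nualart and Peccati (2005) and Peccati and Tudor (2005). It states that multiple Wiener integrals of distinct fixed orders, whose variances converge and whose contractions $k_j\otimes_ik_j$, $1\le i<j$, tend to zero, converge jointly to independent centered normals with the limiting variances. ∎
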